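# Recycling and Cancellation in Differentially Private Synthetic Tabular Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who publishes a private synthetic data stream would like to read each batch of records once, update the synthetic data, and keep no secrets. We call such algorithms *forgetful*. We study their optimal maximum error on bounded linear queries under pure $\varepsilon$-differential privacy, for insertion-only streams of $T$ batches with at most $n/T$ records each.

For independent records from a domain $\mathcal X$, we obtain error $\tilde O(\sqrt{n(V\log|\mathcal X|+T)/\varepsilon})$ with the synthetic dataset as the only memory. Here $V\in[1,T]$ measures how much the data distribution varies, and need not be known. For i.i.d. or randomly ordered records the bound holds with $V=1$, which gives the optimal *offline* rate whenever $T\le\log|\mathcal X|$. For arbitrary insertion-only streams and queries on $k$ out of $p$ attributes, with $k$ fixed and logarithmically many bits per attribute, we obtain error $\tilde O(\sqrt{n(pT^{1-1/k}+T)/\varepsilon})$.

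Lower bounds for parity queries show that both rates, capped at $n$, are optimal among forgetful algorithms up to polylogarithmic factors. For the first rate this requires constant $\varepsilon$ or $T\le V\log|\mathcal X|$. We do not claim computational efficiency.

## 1 Introduction

Sensitive tables usually grow in batches. A health agency, for instance, receives new records every week and may wish to keep a public synthetic table up to date. The simplest workflow combines last week's synthetic table with this week's records, publishes the result, and destroys the records. Nothing sensitive has to be stored, and different weeks can be handled by curators who do not trust each other.

Kumar, Strohmer and Vershynin [1] proposed an algorithm of this kind for high-dimensional tables. It recycles the previous synthetic data, and in most of their experiments it beats the baseline that synthesizes every batch from scratch. Their error bound for it, however, grows exponentially with time. They conjectured that cancellations in the noise would give a better one.

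This raises two questions. How much can be gained by recycling synthetic data? How much can be gained by making the errors of different batches cancel? We answer both for the class of algorithms that keep no secrets between batches, defined in Section 3. Recycling makes the cost of high dimension proportional to the number of different distributions in the stream, instead of the number of batches. Cancellation reduces that cost by a factor $T^{1/(2k)}$ for queries on $k$ attributes, even on worst-case streams.

## 2 Overview and Related Work

Offline, the optimal error for a worst-case set $Q$ of queries on $n$ records is of order $\sqrt{n\log|\mathcal X|\log|Q|/\varepsilon}$ in the high-dimensional regime. The lower bound is due to Hardt [5]. The upper bound was proved recently by Fitzsimons [3] and made efficient by Zou [4], improving on the $n^{2/3}$ rate of MWEM [2].

Tree-based reductions [6, 7, 8] carry this rate over to streams with a polylogarithmic loss; see also [9]. They process the raw records of many batches together. Without that ability, the best general bound we know of with polylogarithmic dependence on $|Q|$ comes from running [3] or [4] on each batch separately.

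The table shows errors for $p$ attributes of logarithmically many bits. It takes $\varepsilon$ and $k$ constant and omits logarithmic factors.

| Method | Forgetful | Error |
|---|---|---|
| Tree reduction with [3, 4] | no | $\sqrt{np}$ |
| Baseline with MWEM [1] | yes | $n^{2/3}(Tp)^{1/3}$ |
| Baseline with [3, 4] | yes | $\sqrt{nTp}$ |
| Theorem 4, diversity at most $V$ | yes | $\sqrt{n(Vp+T)}$ |
| Theorem 5, queries on $k$ attributes | yes | $\sqrt{n(pT^{1-1/k}+T)}$ |

A forgetful algorithm is a one-pass protocol in the multi-party model of privacy [10], with one party per batch. For batches of size one it is a locally private protocol. Lower bounds based on a hidden biased query are known in that model [11, 12] and for pan-privacy [13]. We use the same hypothesis test. The new difficulty is that one party sees many records and can fully reveal some attributes of the repeated ones.

Our algorithms also draw on earlier ideas. Starting multiplicative weights from public data was studied in [14], and transcripts consisting only of selected queries are used in [3, 4]. We select an entire transcript by one exponential mechanism [15] with a likelihood score, and analyze it by a Peierls-type injection. Maps between outputs also appear in the structural exponential mechanism of [16]. Our diversity parameter is a Shtarkov sum [17], and the posterior argument in Appendix B follows [18]. Our second algorithm combines attribute views, as in PriView [19], with multilevel Monte Carlo [20].

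Our contributions are as follows.

1. We give a recycling algorithm whose error adapts to the unknown diversity of a stream of independent records. It also handles random order (Theorem 4).
2. For arbitrary insertion-only streams, we give an algorithm whose error is governed by a covering number of the attribute sets being queried (Theorem 5).
3. We prove lower bounds for all forgetful algorithms (Theorem 6). On parity queries they match both upper bounds in the ranges stated in Corollary 7.

The upper bounds concern new algorithms. We do not prove an upper bound for the specific algorithm of [1].

## 3 Problem setup and useful tools

### 3.1 Notation

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, and let $Q$ be a finite nonempty set of queries $q:\mathcal X\to[-1,1]$. For $u:\mathcal X\to\mathbb R$ and $A\subseteq\mathcal X$, write
$$u(A)=\sum_{x\in A}u(x),\qquad q(u)=\sum_xq(x)u(x),\qquad \|u\|_Q=\max_{q\in Q}|q(u)|.$$
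For $u\ge0$ put $|u|=u(\mathcal X)$.

A *dataset* is a map $D:\mathcal X\to\mathbb N_0$. Synthetic datasets may have nonnegative real weights, as in MWEM. Replacing one by a nearest integer dataset of size at most $n$ at most doubles its error.

A *stream* is a sequence $0=f_0\le f_1\le\dots\le f_T$ of datasets, with *batches* $\nabla f_t=f_t-f_{t-1}$. Accuracy statements assume $|\nabla f_t|\le B$, where $B$ and $T$ are known, and we put $n=TB$. The error of a synthetic stream $g$ at time $t$ is $\|g_t-f_t\|_Q$.

Throughout, $0<\varepsilon\le1$ and $0<\beta\le1/2$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $n$, $|Q|$, $\log|\mathcal X|$ and $1/\beta$.

### 3.2 Forgetful algorithms

A mechanism is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if adding or removing one record changes the probability of every event by a factor at most $e^\varepsilon$. We use the Laplace mechanism, basic composition and group privacy [23].

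**Definition (Forgetful algorithm).** An *$\varepsilon$-forgetful* algorithm produces at time $t$ a message
$$Y_t=\mathcal M_t(Y_1,\dots,Y_{t-1};\nabla f_t)$$
using fresh randomness. For every value of the earlier messages, $\mathcal M_t$ is $\varepsilon$-DP in the batch. The output $g_t$ is a function of $Y_1,\dots,Y_t$.

A record affects only one of these conditional laws. Hence the whole message sequence is $\varepsilon$-DP, which is continual privacy as in [1]. The baseline of [1] is forgetful, with batch sizes treated as public. So is its main algorithm with the Simple counter, the version used in its main experiments.

### 3.3 Diversity

**Definition (Diversity).** Let $V\ge1$. A random stream has *diversity at most $V$* if its batch sizes are fixed, its records are independent, and
$$\sum_{x\in\mathcal X}\ \max_{t\le T}\ \mathbb E\,\nabla f_t(x)\le VB.$$

Every deterministic stream has diversity at most $T$. If the records of batch $t$ have law $\mu_t$, then each of the following is a valid $V$:

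- the number of distinct laws among the $\mu_t$, in whatever order they recur;
- $1+\sum_{t\ge2}\mathrm{TV}(\mu_t,\mu_{t-1})$;
- any number such that $\mu_t\le V\mu$ for all $t$ and some distribution $\mu$.

A stream is *randomly ordered* if it is a uniformly random permutation of $n$ fixed records, cut into batches of size $B$.

## 4 Offline generation from a warm start

We need an offline algorithm whose error depends on how much it changes a given initial distribution. We build it in two steps.

### 4.1 Selecting all queries at once

MWEM divides its privacy budget among its iterations. We instead select the whole sequence of updates in one step. Its score is a Poisson log-likelihood, whose sensitivity does not depend on the length of the sequence.

Let $\Sigma=\{\pm q:q\in Q\}\cup\{\pm1\}$, so that $|\Sigma|\le4|Q|$.

**Algorithm 1 (BoundedFit).**
*Input:* a dataset $D$, a set $A\subseteq\mathcal X$, a distribution $\nu$ on $A$, a range $\Lambda\ge1$, a step $\eta\in(0,1/2]$, and a budget $\varepsilon_0$.

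1. For each finite word $y$ over $\Sigma$, define $\theta_y:A\to[0,2\Lambda]$ and $U_y=\{x\in A:\theta_y(x)<\Lambda\}$ recursively by $\theta_\emptyset=0$ and
$$\theta_{y\sigma}(x)=\begin{cases}\max\{0,\ \theta_y(x)+\eta\sigma(x)\},&x\in U_y,\\ \theta_y(x),&x\notin U_y.\end{cases}$$
2. Put $v_y=\nu e^{\theta_y}$ and $\Phi(y)=\sum_{x\in A}D(x)\theta_y(x)-|v_y|$.
3. Sample $y$ with probability proportional to
$$\mathrm{wt}(y)=(2|\Sigma|)^{-\mathrm{length}(y)}\exp\Big(\frac{\varepsilon_0\Phi(y)}{2\Lambda}\Big).$$
4. Output $U=U_y$ and $v=v_y$.

The length factors sum to $2$ and $\Phi$ is bounded, so Step 3 is well defined. It can be implemented by rejection sampling in exponential expected time.

**Lemma 1 (Privacy and accuracy of BoundedFit).** *Algorithm 1 is $\varepsilon_0$-DP. Let $\tau\ge(2\Lambda/\varepsilon_0)\ln(8|Q|/\beta_0)$, where $0<\beta_0<1$. With probability at least $1-2\beta_0$,*
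$$\|(D-v)\mathbb 1_U\|_\Sigma\le 2\tau/\eta+2\eta D(A)+2,\tag{1}$$
$$\nu(A\setminus U)\le e^{-\Lambda}\big(1+\tau+2\Lambda D(A)\big).\tag{2}$$

*Proof.* Adding a record multiplies each weight, and hence the total weight, by a factor in $[1,e^{\varepsilon_0}]$. This proves privacy.

Call $y$ *improvable* if $\Phi(y\sigma)>\Phi(y)+\tau$ for some $\sigma\in\Sigma$. For each improvable $y$ fix such a $\sigma$. Then $\mathrm{wt}(y)\le\beta_0\,\mathrm{wt}(y\sigma)$, and the map $y\mapsto y\sigma$ is injective. So the sampled word is improvable with probability at most $\beta_0$.

On $U_y$ we have $\theta_{y\sigma}\ge\theta_y+\eta\sigma$. Clipping at zero increases the exponential by at most $1-e^{-\eta}\le\eta$, so
$$e^{\theta_{y\sigma}}\le e^{\theta_y}(1+\eta\sigma+\eta^2)+\eta .$$
Consequently,
$$\Phi(y\sigma)-\Phi(y)\ge\eta\,\sigma\big((D-v)\mathbb 1_U\big)-\eta^2v(U)-\eta .$$
If $y$ is not improvable, then for every $\sigma\in\Sigma$,
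$$\sigma\big((D-v)\mathbb 1_U\big)\le\tau/\eta+\eta v(U)+1 .$$
Taking $\sigma=-1$ gives $v(U)\le2(D(A)+\tau/\eta+1)$. Substituting this back proves (1).

The words with $\Phi(y)<\Phi(\emptyset)-\tau=-1-\tau$ have total weight at most $\beta_0\,\mathrm{wt}(\emptyset)$. Every other word has $|v|\le1+\tau+2\Lambda D(A)$. Since $v\ge e^\Lambda\nu$ on $A\setminus U$, this proves (2). ∎

### 4.2 Measure, select, fit, and iterate

Lemma 1 fits the data outside a set that the initial distribution considers very unlikely. We iterate on that set with twice the range. Define
$$L=1+\lceil\log_2\log_2|\mathcal X|\rceil,\qquad N=8Ln,\qquad \varepsilon_0=\frac{\varepsilon}{2L},$$
$$\Lambda_j=2^{j+3}\ln N,\qquad \kappa=\frac{4L}{\varepsilon}\ln\frac{48LT|Q|}{\beta},\qquad \tau_j=\kappa\Lambda_j .$$

**Algorithm 2 (WarmStart).**
*Input:* a dataset $D$ and a strictly positive distribution $h$ on $\mathcal X$.

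Set $u=0$ and $A_0=\mathcal X$. For $j=0,\dots,L-1$, as long as $A_j\ne\emptyset$:

1. Let $\nu_j=h(\cdot\mid A_j)$, and add $\nu_j$ to $u$.
2. **Measure:** $m_j=D(A_j)+\mathrm{Lap}(1/\varepsilon_0)$. If $m_j<4\tau_j$, leave the loop.
3. **Select:** $(U_j,v_j)=\mathrm{BoundedFit}\big(D,A_j,\nu_j,\Lambda_j,\sqrt{\tau_j/m_j},\varepsilon_0\big)$.
4. **Fit:** add $v_j\mathbb 1_{U_j}$ to $u$, and set $A_{j+1}=A_j\setminus U_j$.

*Output:* $u$.

Step 1 adds only one unit of mass per level. It records in the output that the region $A_j$ was reached, even if there are too few records there to fit.

**Theorem 2 (Privacy and accuracy of WarmStart).** *Algorithm 2 is $\varepsilon$-DP. Suppose $|D|\le B$ and $\min_xh(x)\ge1/(N|\mathcal X|)$. With probability at least $1-\beta/(2T)$, we have $|u|\le7LB$ and*
$$\|u-D\|_Q\le3L+20\sqrt{L\kappa\sum_xD(x)\ln\frac{Nu(x)}{h(x)}}.\tag{3}$$

Thus a large error forces a large gain in log-likelihood. The proof is in Appendix A.

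## 5 Proposed algorithm

**Algorithm 3 (Recycling).** Set $g_0(x)=1/|\mathcal X|$ for all $x$. At each time $t$, release
$$g_t=g_{t-1}+\mathrm{WarmStart}\big(\nabla f_t,\ g_{t-1}/|g_{t-1}|\big).$$

**Theorem 3 (Privacy of Algorithm 3).** *Algorithm 3 is $\varepsilon$-forgetful.*

*Proof.* Take $Y_t=g_t$ and apply Theorem 2. ∎

**Theorem 4 (Accuracy of Algorithm 3).** *Suppose the stream has diversity at most $V$, or is randomly ordered and $V=1$. With probability at least $1-\beta$ over the stream and the algorithm, for all $t\le T$,*
$$\|g_t-f_t\|_Q\le CL\sqrt{\frac{tB\,\big(V\ln(N|\mathcal X|)+t\ln N\big)\,\ln(N|Q|/\beta)}{\varepsilon}} .$$
*In particular, the error is $\tilde O\big(\sqrt{n(V\log|\mathcal X|+T)/\varepsilon}\big)$.*

The reason is that the gains in (3) telescope. Over the whole stream, the weight of a point can grow by a factor at most $N|\mathcal X|$. Privacy prevents the algorithm from timing this growth to match the particular records it sees. The proof is in Appendix B.

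## 6 A multilevel counter for arbitrary streams

For $V=T$, Theorem 4 only recovers the baseline rate. We now use the tabular structure to make errors cancel.

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ with $2\le|\mathcal X_i|\le2^b$. A *pattern* $H$ is a nonempty family of $k$-subsets of $[p]$, where $k\ge1$. We say $Q$ is *supported on $H$* if each $q\in Q$ depends only on the attributes in some $S_q\in H$. This includes all $k$-way marginal queries on the sets in $H$.

**Definition (Covering size).** Let $s_H(T)$ be the least $s$ for which there is a random set $R\subseteq[p]$ with $|R|\le s$ and $\mathbb P\{S\subseteq R\}\ge1/T$ for all $S\in H$.

If $H$ contains all $k$-sets, the condition is $\binom sk\ge\binom pk/T$. Since $((s-k+1)/p)^k\le\binom sk/\binom pk\le(s/p)^k$ for $k\le s\le p$,
$$\max\{k,\ pT^{-1/k}\}\le s_H(T)\le k+pT^{-1/k}.\tag{4}$$

A small set of attributes can be synthesized accurately, but it rarely contains a given query. We use small sets to correct the bias of larger ones. Fix $R\subseteq\bigcup H$ attaining $s_H(T)$, and let $J=\lceil\log_2T\rceil$.

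**Algorithm 4 (Multilevel counter).** At each time $t$:

1. Draw independent copies $R^1,\dots,R^{2^J}$ of $R$. Put $W_j=R^1\cup\dots\cup R^{2^j}$ for $0\le j\le J$, and $W_{J+1}=\bigcup H$.
2. For each $j\le J+1$, restrict $\nabla f_t$ to the attributes in $W_j$. Run Algorithm 3 on it as a one-batch stream, with budget $\varepsilon/(J+2)$ and failure probability $\beta/(2T(J+2))$. This gives an answer $a_{j,q}$ for each $q$ with $S_q\subseteq W_j$. Put $a_{j,q}=0$ for the other queries.
3. Let $I^i_q$ indicate that $S_q\subseteq R^i$ and that an independent coin of bias $1/(T\,\mathbb P\{S_q\subseteq R\})$ lands heads. Put $\omega_{j,q}=T2^{-j}\sum_{i\le2^j}I_q^i$.
4. Add to the running total of each query $q$ the estimate
$$a_{J+1,q}+\sum_{j=0}^J\omega_{j,q}(a_{j,q}-a_{j+1,q}).$$
5. Release a dataset $g_t$ of size at most $n$ whose answers are closest to the running totals in maximum norm.

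**Theorem 5 (Privacy and accuracy of Algorithm 4).** *Algorithm 4 is $\varepsilon$-forgetful. If $Q$ is supported on $H$, then for every stream, with probability at least $1-\beta$,*
$$\max_{t\le T}\|g_t-f_t\|_Q=\tilde O\Big(\sqrt{nT\,b\,s_H(T)/\varepsilon}\Big).$$

The proof is in Appendix C. For all $k$-way marginals, with $k$ fixed and $T\le p^k$, inequality (4) gives a gain of order $T^{1/(2k)}$ over the baseline rate, up to logarithms.

## 7 Lower bounds

Take $\mathcal X=(\{0,1\}^b)^p$. Let $Q_H$ consist of the parities
$$\chi_{S,z}(x)=\prod_{i\in S}(-1)^{\langle z_i,x_i\rangle},\qquad S\in H,\quad z\in(\{0,1\}^b)^S\setminus\{0\}.$$
Each is a signed sum of at most $2^k$ conjunctions of single-attribute predicates. Also, $\log_2|Q_H|\le k(b+\log_2p)$.

**Theorem 6 (Lower bound for forgetful algorithms).** *Let $H$ be any pattern, $B\ge256$, $b\ge C\log_2(np)$, and let $V\in[1,T]$ be an integer. For every $\varepsilon$-forgetful algorithm there is a stream of diversity at most $V$ on which, with probability greater than $1/4$,*
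$$\|g_T-f_T\|_{Q_H}\ge c\min\Big\{n,\ \sqrt{n\big(T+V\,b\,s_H(\max\{V,2\})/\varepsilon\big)}\Big\}.$$

**Corollary 7 (Optimal rates).** *Let $B\ge256$, $b=\lceil C\log_2(np)\rceil$ and $\beta=1/4$. Up to factors polylogarithmic in $np$, the optimal error of $\varepsilon$-forgetful algorithms on $Q_H$ is as follows.*

1. *Let $V\le T$ be a positive integer, and let $H$ contain all $k$-sets, where $k=\lceil\log_2(2V)\rceil\le p$. Assume $\varepsilon$ is constant or $T\le V\log|\mathcal X|$. Over streams of diversity at most $V$, the optimal error is*
$$\min\{n,\sqrt{n(V\log|\mathcal X|+T)/\varepsilon}\}.$$
2. *Let $k$ be fixed, $T\ge2$, and $H$ arbitrary. Over all streams, the optimal error is*
$$\min\{n,\sqrt{nT\,s_H(T)/\varepsilon}\}.$$
*If $H$ contains all $k$-sets, this is $\min\{n,\sqrt{n(pT^{1-1/k}+T)/\varepsilon}\}$.*

*Proof.* The upper bounds come from Theorems 4 and 5, or from releasing the empty dataset. For part 1, inequality (4) gives $b\,s_H(\max\{V,2\})\ge\frac12\log_2|\mathcal X|$ in Theorem 6. For part 2, take $V=T$ there and fix a realization of the hard stream. ∎

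The same method covers some algorithms with hidden memory. Say an algorithm has *$\varepsilon$-private state* if, for each single time $t$, its entire memory after batch $t$, including $g_t$, is $\varepsilon$-DP. The main algorithm of [1] has this property with Block or Binary Tree counters too. It suffices to add the noise of each partial sum when that sum is opened, which does not change the output.

**Proposition 8 (Private state).** *Theorem 6 holds for algorithms with $\varepsilon$-private state if $s_H(\max\{V,2\})$ is replaced by $s_H(\max\{V^2,2\})$.*

Take $V=T$ and all $k$-sets with $k=\lceil2\log_2(2T)\rceil\le p$. It follows that on worst-case streams and queries, none of these counters lets the algorithm of [1] beat the rate $\min\{n,\sqrt{nT\log|\mathcal X|/\varepsilon}\}$.

For ordinary Boolean marginals we prove a weaker bound, which does not match Theorem 5.

**Proposition 9 (Boolean marginals).** *Let $Q$ contain all $k$-way marginal queries on $\{0,1\}^p$. Suppose $B\ge256$ and $p\ge Ckn^{2/k}$. Every $\varepsilon$-forgetful algorithm has, on some stream and with probability greater than $1/4$, error at least*
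$$c\,2^{-k}\min\Big\{n,\ n^{-1/k}\sqrt{nTp/(k\varepsilon)}\Big\}.$$

Theorem 6 and both propositions are proved in Appendix D.

## 8 Conclusion

Both effects suggested in [1] are real, and both have sharp limits for forgetful algorithms. Recycling lets an algorithm pay for the dimension once per distinct distribution. Cancellation helps on arbitrary insertion-only streams to the extent that the queries can be covered by small attribute sets. It remains open to make Algorithm 3 efficient, to treat deletions, and to find the exact exponent for Boolean marginals.

## Appendix A. Accuracy of the warm start

*Proof of Theorem 2.* The algorithm adaptively composes at most $2L$ mechanisms, each $\varepsilon_0$-DP. This proves privacy.

Put $\beta_0=\beta/(6LT)$ and $d_j=D(A_j)$. With probability at least $1-3L\beta_0=1-\beta/(2T)$, every measurement satisfies $|m_j-d_j|\le\tau_j$ and every call to BoundedFit satisfies (1) and (2) with $\tau=\tau_j$. We work on this event.

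*Error of one level.* If the loop stops at Step 2 of level $j$, then $d_j\le5\tau_j$. The records left unfitted contribute error at most $d_j\le\sqrt{5\tau_jd_j}$.

Otherwise $3m_j/4\le d_j\le5m_j/4$ and $d_j\ge3\tau_j$. Then (1) gives
$$\|(D-v_j)\mathbb 1_{U_j}\|_\Sigma\le5\sqrt{\tau_jd_j}+2\le3B+2.\tag{5}$$
Since $1\in\Sigma$ and the sets $U_j$ are disjoint, $|u|\le B+L(3B+3)\le7LB$.

*Shrinking of the regions.* At a completed level,
$$1+\tau_j+2\Lambda_jd_j\le3B\Lambda_j\le e^{\Lambda_j/2},$$
because $3B\le N\le e^{\Lambda_j/8}$ and $\Lambda_j\le e^{3\Lambda_j/8}$. By (2),
$$h(A_{j+1})\le\nu_j(A_{j+1})\le e^{-\Lambda_j/2}=e^{-\Lambda_{j+1}/4}.\tag{6}$$
Moreover, $\Lambda_L/4\ge4\log_2|\mathcal X|\ln N>\ln(N|\mathcal X|)$. So $A_L$ is empty if all levels are completed, and every record has been accounted for.

*Overall.* Each $\nu_j$ adds error at most $1$. Summing over the visited levels and applying Cauchy–Schwarz,
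$$\|u-D\|_Q\le3L+5\sqrt{L\kappa\sum_j\Lambda_jd_j}.$$
For $x\in\mathcal X$, let $i$ be the last visited level with $x\in A_i$. Step 1 ensures $u\ge h$. If $i\ge1$, then by (6) it also ensures $u(x)\ge h(x)e^{\Lambda_i/4}$. In both cases,
$$\sum_{j\le i}\Lambda_j\le2\Lambda_i\le16\ln\frac{Nu(x)}{h(x)}.$$
Multiplying by $D(x)$ and summing over $x$ proves (3). ∎

## Appendix B. Accuracy of the proposed algorithm

*Proof of Theorem 4.* As long as the conclusions of Theorem 2 have held, $|g_t|\le1+7LtB\le N$. Since $g_t\ge1/|\mathcal X|$, the hypothesis of that theorem then holds at the next step. So with probability at least $1-\beta/2$ its conclusions hold at all times.

*Summing the errors.* Put $\phi_t=\ln(g_t/g_{t-1})\ge0$ and
$$Z=\sum_{t\le T}\sum_x\nabla f_t(x)\phi_t(x).$$
At time $t$ we have $Nu/h\le N^2g_t/g_{t-1}$. By (3) and Cauchy–Schwarz,
$$\|g_t-f_t\|_Q\le1+3Lt+20\sqrt{L\kappa\,t\,(2tB\ln N+Z)}.\tag{7}$$
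Let $\Gamma=\ln(N|\mathcal X|)$. For every output stream $g$ with $|g_T|\le N$,
$$\sum_t\phi_t(x)\le\Gamma\qquad\text{for all }x.\tag{8}$$
We bound $Z$ conditionally on such a $g$, which fixes the functions $\phi_t$.

*Independent records.* Enumerate the records as $x_1,x_2,\dots$, where $x_a$ has law $\mu_a$ and arrives at time $t(a)$. Fix $x_{<a}$ and average over the later records. By privacy, the density of $g$ varies by a factor at most $e^{2\varepsilon}$ as $x_a$ varies. By Bayes' rule, the law of $x_a$ given $(g,x_{<a})$ is at most $e^2\mu_a$.

Using $e^z\le1+2z$ on $[0,1]$ one record at a time,
$$\mathbb E\big[e^{Z/\Gamma}\mid g\big]\le\exp\Big(\frac{2e^2}{\Gamma}\sum_x\sum_t\phi_t(x)\sum_{a:\,t(a)=t}\mu_a(x)\Big)\le\exp(2e^2VB).$$
The last step uses (8) and the definition of diversity.

*Random order.* Label the $n$ records, and let $\mu$ be their empirical distribution. Split the positions into two halves, and treat each half separately. Reveal the labels in one half in order. The next label is always uniform on at least $n/2$ unused labels.

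Swapping two unused labels is a bijection between the corresponding completions of the permutation. It changes the stream by at most four additions or removals. So, given $g$ and the revealed labels, the law of the next record is at most $2e^4\mu$. The preceding calculation bounds the exponential moment of each half of $Z/\Gamma$ by $\exp(4e^4B)$.

*Overall.* In both cases, Markov's inequality gives
$$Z\le C\Gamma\big(VB+\ln(4/\beta)\big)$$
outside a further event of probability at most $\beta/2$. If $\ln(4/\beta)\le B$, substituting into (7) proves the theorem. Otherwise the claimed bound exceeds $CLtB\ge|g_t|+|f_t|$ and holds trivially. ∎

## Appendix C. Accuracy of the multilevel counter

*Proof of Theorem 5.* The sets and coins do not depend on the data, and each batch is used in $J+2$ runs of budget $\varepsilon/(J+2)$. So the algorithm is $\varepsilon$-forgetful.

*Error of one run.* Let $s=s_H(T)$. Each attribute in $\bigcup H$ lies in $R$ with probability at least $1/T$, so $|\bigcup H|\le Ts$. Hence $|W_j|\le2^js$ for all $j\le J+1$. By Theorem 4 for one batch, with probability at least $1-\beta/2$ every run at every level $j$ has error at most
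$$\gamma_j=2^{j/2}\gamma,\qquad\text{where }\gamma=\tilde O\big(\sqrt{Bbs/\varepsilon}\big).$$

Fix a query $q$ and a time $t$, and omit them from subscripts. If $S_q\subseteq W_j$, let $e_j$ be $a_j-q(\nabla f_t)$ clipped to $[-\gamma_j,\gamma_j]$. Otherwise let $e_j=0$. The sets $W_j$ are nested, and $\omega_j>0$ implies $S_q\subseteq W_j$. So on the event above, the error in Step 4 equals
$$E=e_{J+1}+\sum_{j=0}^JX_j,\qquad X_j=\omega_j(e_j-e_{j+1}).$$
We analyze $E$ without conditioning on that event. Its copies at different times are independent.

*Bias.* For $j<J$, permuting the first $2^{j+1}$ sets $R^i$ together with their coins leaves $W_{j+1}$ unchanged. So $\mathbb E[I^ie_{j+1}]$ is the same for all $i\le2^{j+1}$, and
$$\mathbb E[\omega_je_{j+1}]=\mathbb E[\omega_{j+1}e_{j+1}].$$
Also $\mathbb E\omega_j=1$ for all $j$, and $e_{J+1}$ is independent of $\omega_J$. The expectation therefore telescopes:
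$$|\mathbb EE|=|\mathbb E[\omega_0e_0]|\le\gamma .$$

*Fluctuations.* Write $\omega_j=K/\lambda$, where $K$ is binomial with mean $\lambda=2^j/T<2$. For integers $m\ge2$,
$$\mathbb EK^m\le m!\,\mathbb E(e^K-1)\le m!\,(e^{(e-1)\lambda}-1)\le16\lambda\,m!.$$
Moreover $|X_j|\le c_jK$, with $c_j=3T\gamma2^{-j/2}$.

We use Bernstein's inequality [21, Theorem 2.10]. Suppose the $m$-th absolute moments of independent variables sum to at most $\frac{m!}2v\,a^{m-2}$ for all $m\ge2$. Then their sum deviates from its mean by more than $\sqrt{2v\vartheta}+a\vartheta$ with probability at most $2e^{-\vartheta}$.

For a sum of at most $T$ copies of $X_j$, we may take $a=3T\gamma$ and $v=32T\lambda c_j^2=288T^2\gamma^2$. For $\vartheta\ge1$ the deviation is at most $C\vartheta T\gamma$. Hoeffding's inequality gives the same bound for the sum of the terms $e_{J+1}$, since $|e_{J+1}|\le2\sqrt T\gamma$.

*Overall.* Take $\vartheta=\ln(4T(J+2)|Q|/\beta)$ and a union bound over times, levels and queries. With probability at least $1-\beta$, all running totals have error at most $C(J+2)\vartheta T\gamma$. Since $f_t$ is a candidate in Step 5, that step at most doubles the error. Finally, $T\gamma=\tilde O(\sqrt{nTbs/\varepsilon})$. ∎

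## Appendix D. Proofs of the lower bounds

### D.1 The hard streams

Divide time into $m$ blocks of consecutive batches. Each block contains $r\ge256$ independent points, called *atoms*, each repeated $w$ times in fixed positions.

Under the *null law*, the atoms are uniform on $\mathcal X$. Under the *alternative* indexed by a parity $q$, they have density $1+\alpha q$ relative to the uniform law, where $\alpha=16/\sqrt r$. Expectations below are under the null law.

We choose $q=\chi_{S,z}$ independently of everything else. The set $S$ has a law $\pi$ on $H$, and $z$ is uniform among nonzero vectors. Assume that, for some integer $s\ge1$ and some $\xi\ge0$,
$$\pi\{S\subseteq F\}\le\xi\ \text{ whenever }|F|<s,\qquad 2\varepsilon w\le bs/12.\tag{9}$$
The assumption on $b$ gives $b\ge24$ and $p\le2^{b/4}$.

### D.2 Information in one block

**Lemma 10.** *Assume (9). Let $Y$ be the output of an $\varepsilon$-DP mechanism on one block. Let $1+\Delta_q(Y)$ be its likelihood ratio under the alternative $q$ against the null law. Then, averaging over $q$ and $Y$,*
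$$\mathbb E\,\Delta_q^2\le C_1\big(\xi+r2^{-b/8}\big)$$
*for an absolute constant $C_1$.*

*Proof.* Let $x_1,\dots,x_r$ be the atoms, and put
$$\ell_a=\prod_{a'\le a}\big(1+\alpha q(x_{a'})\big),\qquad\delta_a=\ell_a-\ell_{a-1}=\alpha\ell_{a-1}q(x_a).$$
Then $\Delta_q=\mathbb E[\sum_a\delta_a\mid Y,q]$. For each $q$ we have $\mathbb E\ell_a^4\le(1+7\alpha^2)^r\le C$.

*Exposed attributes.* Let $P_a$ be the law of $x_a$ given $(Y,x_{<a})$. By group privacy and Bayes' rule, $P_a$ is at most $e^{2\varepsilon w}$ times the uniform law.

Call a value of attribute $i$ *heavy* if its probability under $P_a$ is at least $2^{-b/2}$. Each attribute has at most $2^{b/2}$ heavy values. Let $F_a$ be the set of attributes on which $x_a$ takes a heavy value. By (9),
$$\mathbb P\{|F_a|\ge s\}\le e^{2\varepsilon w}(p2^{-b/2})^s\le2^{-b/8}.$$
So the indicator $I_a$ of the event $S\subseteq F_a$ has mean at most $\xi+2^{-b/8}$. It does not depend on $z$.

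*Unexposed atoms.* We have
$$\mathbb E[\delta_a(1-I_a)\mid Y,x_{<a},q]=\alpha\ell_{a-1}v_a,\qquad v_a=\sum_uP_a\{x_S=u\}\,\chi_{S,z}(u).$$
The sum is over the tuples $u$ with some value that is not heavy. Each such tuple has probability below $2^{-b/2}$. Parseval's identity in $z$ gives $\mathbb E_zv_a^2\le2\cdot2^{-b/2}$.

Since $|v_a|\le1$, Cauchy–Schwarz gives $\mathbb E[\ell_{a-1}^2v_a^2]\le C\sqrt{\mathbb Ev_a^2}$. By Jensen's inequality and the triangle inequality in $L^2$,
$$\mathbb E\Big(\mathbb E\Big[\sum_a\delta_a(1-I_a)\,\Big|\,Y,q\Big]\Big)^2\le C\alpha^2r^2\max_a\sqrt{\mathbb Ev_a^2}\le Cr2^{-b/4}.\tag{10}$$

*Exposed atoms.* Fix $S$, and let $G_{aa'}=\mathbb E_z[\delta_a\delta_{a'}]$, a function of the atoms. For distinct nonzero $z,z'$, the sign sequences $(\chi_{S,z}(x_a))_a$ and $(\chi_{S,z'}(x_a))_a$ are independent. So $G_{aa'}$ is an average of at least $2^{b-1}$ pairwise independent variables, each of variance at most $C\alpha^4$. Hence
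$$\mathbb E|G_{aa'}-\mathbb EG_{aa'}|\le C\alpha^22^{-b/2}.$$
The $\delta_a$ are martingale differences. Thus $\mathbb EG_{aa'}=0$ for $a\ne a'$, and $\mathbb EG_{aa}\le C\alpha^2$. Averaging also over $S$,
$$\mathbb E\Big(\sum_a\delta_aI_a\Big)^2=\mathbb E\sum_{a,a'}I_aI_{a'}G_{aa'}\le C\alpha^2r(\xi+2^{-b/8})+C\alpha^2r^22^{-b/2}.$$
Conditioning on $(Y,q)$ can only decrease this second moment. Together with (10) and $\alpha^2r=256$, this proves the lemma. ∎

### D.3 Many blocks

**Lemma 11.** *There is an absolute integer constant $C_2$ such that, if (9) holds with $\xi\le1/(C_2m)$, every $\varepsilon$-forgetful algorithm has error at least $4wm\sqrt r$ with probability greater than $1/4$, under the null law or under some alternative.*

*Proof.* Given the earlier messages, the messages of block $i$ form an $\varepsilon$-DP mechanism on that block alone. So the likelihood ratio of all messages is a product $\prod_i(1+\Delta_{i,q})$, whose partial products form a martingale under the null law.

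Let $\sigma_i^2$ be the conditional mean of $\Delta_{i,q}^2$ given $q$ and the earlier messages. Under the null law these messages are independent of $q$. By Lemma 10,
$$\mathbb E\sum_i\sigma_i^2\le C_1(m\xi+n2^{-b/8})\le10^{-3},\tag{11}$$
provided $C_2$ and the constant in the assumption on $b$ are large enough.

Stop the product just before the first $i$ with $\sigma_1^2+\dots+\sigma_i^2>1/100$. This rule is predictable, so the stopped product has mean $1$ and second moment at most $e^{1/100}$. By (11), stopping occurs with probability at most $1/10$.

Total variation distance is the null expectation of the positive part of one minus the likelihood ratio. Its average over $q$ is therefore at most
$$\sqrt{e^{1/100}-1}+1/10<1/3.$$
Fix $q$ for which the distance between the two laws of the messages is below $1/3$.

Put $\rho=4wm\sqrt r$. The answer $q(f_T)$ has mean $0$ under the null law and mean $4\rho$ under the alternative. In both cases its variance is at most $w^2mr\le\rho^2/16$.

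Suppose the error were below $\rho$ with probability at least $3/4$ under both laws. By Chebyshev's inequality, the test $q(g_T)>2\rho$ would then err with probability at most $5/16$ under each. This forces total variation distance at least $3/8$, a contradiction. ∎

### D.4 Choosing the parameters

*Proof of Theorem 6.* First take $m=T$, $r=B$, $w=s=1$ and $\xi=0$, with any $\pi$. The streams are i.i.d., and Lemma 11 gives the lower bound $4\sqrt{nT}$.

Next take $m=V$, $\xi=1/(C_2V)$ and $s=s_H(C_2V)$. By the minimality of $s$ and the minimax theorem, some law $\pi$ satisfies the first condition in (9).

Consider the union of $2C_2$ independent copies of a random set attaining $s$. It contains each $S\in H$ with probability at least $1-e^{-2/V}\ge1/\max\{V,2\}$. Hence
$$s\ge s_H(\max\{V,2\})/(2C_2).$$

Each block consists of $t_0=\lfloor T/V\rfloor$ identical batches, and any remaining batches are empty. If $bs<24\varepsilon t_0$, then $Vbs/\varepsilon<24T$, and the first lower bound already proves the theorem. Otherwise put
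$$w'=\min\Big\{\Big\lfloor\frac{bs}{24\varepsilon t_0}\Big\rfloor,\ \Big\lfloor\frac B{256}\Big\rfloor\Big\},\qquad r=\lfloor B/w'\rfloor,\qquad w=t_0w'.$$
Each batch contains $w'$ copies of each atom of its block. Condition (9) holds, and
$$4wV\sqrt r\ge T\sqrt{2w'B}\ge c\min\{n,\sqrt{nVbs/\varepsilon}\}.$$

By Lemma 11, some realization of the stream forces this error with probability greater than $1/4$. It has at most $V$ distinct nonempty batches, so its diversity is at most $V$. The larger of the two lower bounds proves the theorem. ∎

*Proof of Proposition 8.* We replace the martingale step by the hybrid argument of [13]. In hybrid $i$, the first $i$ blocks follow the null law and the others follow the alternative $q$.

Hybrids $i-1$ and $i$ differ only in block $i$. Treat the earlier blocks as internal randomness. Then the state after block $i$ is an $\varepsilon$-DP function of that block, by a mechanism that does not depend on $q$. The later processing is the same in both hybrids.

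By Lemma 10 and the triangle inequality, the average total variation distance between the two laws of $g_T$ is at most
$$m\sqrt{C_1(\xi+r2^{-b/8})}.$$
This is below $1/3$ if $\xi\le1/(C_2m^2)$ and the constants are large enough. The rest of the proof is unchanged, with $s=s_H(C_2V^2)$ in the second construction. ∎

*Proof of Proposition 9.* Use the construction on $\{0,1\}^p$ with $m=T$. Let $q$ be the parity $\chi_S$ of a uniformly random $k$-set $S$. Put $W=c_0p\,n^{-2/k}/k$ for a small absolute constant $c_0$. The assumption on $p$ ensures $W\ge2$. Take
$$w=\min\{\lfloor W/(2\varepsilon)\rfloor,\ \lfloor B/256\rfloor\},\qquad r=\lfloor B/w\rfloor .$$

In the proof of Lemma 10, set every $I_a$ to zero. Then $v_a=\hat\varphi(S)$, where $\varphi\le e^W$ is the density of $P_a$ relative to the uniform law.

Hypercontractivity [22, Chapter 9] states that $\sum_{|S|=k}\hat\varphi(S)^2\le W^k\|\varphi\|_{1+1/W}^2$ for $W\ge1$. Here $\|\varphi\|_{1+1/W}\le e$, so $\mathbb Ev_a^2\le e^2(kW/p)^k$. The first inequality in (10) now gives
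$$\mathbb E\Delta_q^2\le Cr(kW/p)^{k/2}\le C\sqrt{c_0}\;r/n .$$

For small $c_0$, the sum over the $T$ blocks is at most $10^{-3}$, as in (11). The rest of the proof of Lemma 11 gives error at least $4wT\sqrt r\ge c\min\{n,\sqrt{nTW/\varepsilon}\}$ on some parity. A parity of $k$ bits is a signed sum of $2^k$ marginal queries, which gives the factor $2^{-k}$. ∎
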